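# Approximating the Dirichlet Process with $N$ Atoms: Sharp rates and an exponential gain in the hierarchical IPM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computations with a Dirichlet process often replace it by a random probability with $N$ atoms. Catalano and Lavenant bounded the error of three such approximations in the Wasserstein over Wasserstein distance, and hence in their hierarchical integral probability metric (HIPM). We study how far these bounds can be improved as $N\to\infty$, for a fixed concentration $\alpha$ and a base measure on $[0,1]^d$ with density bounded above and below. We obtain 1) the exact order of all three errors in both distances; 2) a lower bound showing that, in the Wasserstein over Wasserstein distance, truncated stick-breaking is optimal up to a constant among all approximations with $N$ atoms; 3) an approximation that is exponentially better than stick-breaking in the HIPM. The best HIPM error still decays only exponentially. As $\alpha\to0$ the base of this exponential is asymptotic to $\alpha/4$, against $\alpha$ for stick-breaking.

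## 1 Introduction

This work concerns the accuracy with which finitely many atoms can reproduce the law of a Dirichlet process (Ferguson, 1973). The problem comes from Bayesian nonparametrics, where the infinite support of the prior is commonly replaced by a finite one before running an algorithm. Three replacements with $N$ atoms are the Dirichlet multinomial process, the truncated stick-breaking process, and the empirical measure of a Pólya urn, also called the hierarchical empirical measure.

Catalano and Lavenant (2024) proposed to compare them through distances between laws of random probabilities. They used the Wasserstein over Wasserstein distance $\mathcal W_{\mathcal W}$ (see also Nguyen, 2016) and introduced a smaller one, the Lipschitz HIPM $d_{\rm Lip}$. With $r=\alpha/(\alpha+1)$, their Proposition 6.1 bounds the error of stick-breaking by a multiple of $r^N$. Their other two bounds are no better than $N^{-1/2}$, and the one for the Dirichlet multinomial process is of order $N^{-1/d}$ for regular base measures in dimension $d\ge3$. This leaves two questions.

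1. *Sharpness.* What are the true errors of the three schemes, and how do they depend on the dimension?
2. *Optimality.* Can a different random probability with $N$ atoms do better?

Earlier results mostly concern other notions of error. The mass discarded by a truncation has been studied extensively (Muliere and Tardella, 1998; Ishwaran and James, 2001; Campbell et al., 2019). It gives no lower bound on a distance between laws, since better couplings may exist. For the Dirichlet multinomial process, Ishwaran and Zarepour (2002) and Nguyen et al. (2023) compare the marginal laws of a fixed number of observations, and the latter find the order $1/N$ up to a logarithm.

For Pólya urns, the order $1/N$ is known with finitely many colors (Goldstein and Reinert, 2013; Janson, 2020), and for the Dirichlet process against smooth test functions (Gan and Ross, 2021, Proposition 1.14). The couplings of Arratia et al. (2006) match the weights in $\ell_1$ to order $\log N/N$, which gives the same upper bound in $\mathcal W_{\mathcal W}$. We show that this order is not sharp in any dimension.

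Our contributions, for fixed $\alpha$ and a base density bounded above and below on $[0,1]^d$, are i) the six rates in the table below (Section 3); ii) the optimality of stick-breaking in $\mathcal W_{\mathcal W}$ among all schemes with $N$ atoms (Section 4); iii) a scheme that beats it exponentially in $d_{\rm Lip}$, with a lower bound for all schemes whose base matches ours as $\alpha\to0$ (Section 4).

| Approximation | Order in $\mathcal W_{\mathcal W}$ | Order in $d_{\rm Lip}$ |
|---|---|---|
| Dirichlet multinomial | $N^{-1}$ | $N^{-1}$ |
| Truncated stick-breaking | $N^{-1/d}\,r^N$ | $N^{-3/2-1/d}\,r^N$ |
| Hierarchical empirical measure | $N^{-1}(\log N)^{1-1/d}$ | $N^{-1}$ |

## 2 Background and main definition

Let $\mathbb X=[0,1]^d$ with the Euclidean distance, and let $\mathcal W$ be the Wasserstein distance of order one. We write $P(f)=\int f\,dP$, and a distance between random objects always means the distance between their laws. For random probabilities $\tilde P,\tilde P'$ on $\mathbb X$,
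$$
\mathcal W_{\mathcal W}(\tilde P,\tilde P')=\inf\mathbb E\,\mathcal W(\tilde P,\tilde P')=\sup_h|\mathbb Eh(\tilde P)-\mathbb Eh(\tilde P')|,
$$
$$
d_{\rm Lip}(\tilde P,\tilde P')=\sup_{f,g}|\mathbb Eg(\tilde P(f))-\mathbb Eg(\tilde P'(f))|.
$$
The infimum is over couplings, and under the expectation $\mathcal W$ compares the realizations. The functions $h:(\mathcal P(\mathbb X),\mathcal W)\to\mathbb R$, $f:\mathbb X\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ are 1-Lipschitz. In particular $d_{\rm Lip}\le\mathcal W_{\mathcal W}$.

From now on $\tilde P\sim{\rm DP}(\alpha,P_0)$. By Sethuraman (1994) we can take
$$
\tilde P=\sum_{k\ge1}J_k\delta_{X_k},\qquad J_k=R_{k-1}-R_k,\qquad R_k=\prod_{i\le k}(1-V_i),
$$
where the $X_k\sim P_0$ and the $V_k\sim{\rm Beta}(1,\alpha)$ are all independent. The three approximations are the following.

1. The Dirichlet multinomial process $\tilde P_N^{\rm DM}$ has Dirichlet$(\alpha/N,\dots,\alpha/N)$ weights and, independently, $N$ i.i.d. atoms from $P_0$.
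2. The truncated stick-breaking process is $\tilde P_N^{\rm SB}=\sum_{k<N}J_k\delta_{X_k}+R_{N-1}\delta_{X_N}$.
3. The hierarchical empirical measure $\tilde P_N^{\rm HE}$ is the empirical measure of $N$ conditionally i.i.d. draws from $\tilde P$.

**Definition 2.1.** For $D\in\{\mathcal W_{\mathcal W},d_{\rm Lip}\}$, the *best error with $N$ atoms* is $e_N(D)=\inf D(\tilde P,\tilde P')$, the infimum being over all random probabilities $\tilde P'$ supported almost surely on at most $N$ points.

No independence between weights and atoms is imposed in this definition.

**Unless stated otherwise, $P_0$ has a Lebesgue density bounded above and below by positive constants.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ refer to large $N$, with constants depending only on $\alpha$, $d$ and the density bounds.

## 3 Exact rates for the three approximations

We begin with the Dirichlet multinomial process, for which an elementary coupling suffices.

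**Proposition 3.1.** *For every $P_0$ and every $N$, $\mathcal W_{\mathcal W}(\tilde P,\tilde P_N^{\rm DM})\le\frac\alpha N\,\mathbb E|X_1-X_2|$. Under the density assumption,*
$$
\mathcal W_{\mathcal W}(\tilde P,\tilde P_N^{\rm DM})\asymp d_{\rm Lip}(\tilde P,\tilde P_N^{\rm DM})\asymp N^{-1}.
$$

For stick-breaking, the usual coupling carries the discarded mass over a distance of order one. It is cheaper to send it to the nearest of the large atoms. The resulting change in their weights is centered, and the randomness of those weights almost hides it.

**Theorem 3.2.** *We have*
$$
\mathcal W_{\mathcal W}(\tilde P,\tilde P_N^{\rm SB})\asymp N^{-1/d}r^N,\qquad d_{\rm Lip}(\tilde P,\tilde P_N^{\rm SB})\asymp N^{-3/2-1/d}r^N.
$$

The weights of the hierarchical empirical measure are multiples of $1/N$. Its error in $\mathcal W_{\mathcal W}$ turns out to be the cost of rounding about $\log N$ weights by exchanging mass between neighboring atoms.

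**Theorem 3.3.** *We have*
$$
\mathcal W_{\mathcal W}(\tilde P,\tilde P_N^{\rm HE})\asymp N^{-1}(\log N)^{1-1/d},\qquad d_{\rm Lip}(\tilde P,\tilde P_N^{\rm HE})\asymp N^{-1}.
$$
*The upper bounds hold for every $P_0$, with constants depending only on $\alpha$ and $d$.*

## 4 Best approximation with $N$ atoms

We now allow arbitrary schemes. In the larger distance, only a constant factor can be gained over stick-breaking.

**Theorem 4.1.** *We have $e_N(\mathcal W_{\mathcal W})\asymp N^{-1/d}r^N$.*

In the HIPM the exponential rate itself can be improved. Let $\underline\rho$ and $\overline\rho$ be the lower and upper limits of $e_N(d_{\rm Lip})^{1/N}$ as $N\to\infty$.

**Theorem 4.2.** *For every $\alpha>0$,*
$$
\max\left\{e^{-1/\alpha},\ \frac{\sqrt{1+\alpha}-1}{\sqrt{1+\alpha}+1}\right\}\le\underline\rho\le\overline\rho<\frac{\alpha}{\alpha+1}.
$$
*Moreover, $\underline\rho/\alpha$ and $\overline\rho/\alpha$ both tend to $1/4$ as $\alpha\to0$. The upper bounds hold for every $P_0$.*

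The approximation that we construct has i.i.d. atoms from $P_0$, independent of its weights. The idea is that the truncation error comes from rare realizations with unusually many large atoms, whose probability we reduce before truncating. A single integral $\tilde P(f)$ detects the number of large atoms only through its generating function near $[0,1]$. On this interval a monomial is exponentially close to a polynomial of lower degree (Newman and Rivlin, 1976). A small reweighting of the realizations with fewer atoms can therefore hide the change from all integrals at once.

By Theorem 4.1, the error of this approximation in $\mathcal W_{\mathcal W}$ is exponentially larger than its error in $d_{\rm Lip}$. Catalano and Lavenant (2024) list the qualitative difference between the two distances as not yet understood. Here they disagree on whether stick-breaking is optimal.

**Practical conclusions.** For fixed $\alpha$, the dimension does not affect the rate of the Dirichlet multinomial process, and it affects that of the hierarchical empirical measure by less than a factor $\log N$. The two have the same order in $d_{\rm Lip}$, in line with the simulations of Catalano and Lavenant (2024), but not in $\mathcal W_{\mathcal W}$ when $d\ge2$.

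To reach an HIPM error $\varepsilon\to0$, every scheme needs at least $(\alpha-o(1))\log(1/\varepsilon)$ atoms, while stick-breaking needs at most $(\alpha+\frac12)\log(1/\varepsilon)$. The possible relative saving is thus small when $\alpha$ is large.

## Limitations

Apart from the first bound in Proposition 3.1, our results are asymptotic in $N$ with $\alpha$ fixed. They do not replace the bounds of Catalano and Lavenant (2024) when $\alpha$ is comparable to $N$. For a given $\alpha$ we do not determine $\underline\rho$ and $\overline\rho$, nor prove that they coincide. The construction for Theorem 4.2 loses subexponential factors, and we do not claim that it helps at moderate $N$.

## Appendix A Proofs

### Preliminaries

Put $\beta=\alpha+1$. The variables $s_k=-\log R_k$, $k\ge1$, form a Poisson process of rate $\alpha$. We write $\mathbb P^*,\mathbb E^*$ when the rate is $\beta$, that is, when $V_k\sim{\rm Beta}(1,\beta)$. Comparing densities gives
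$$
\mathbb E[R_k\,\Phi(V_1,\dots,V_k)]=r^k\,\mathbb E^*\Phi(V_1,\dots,V_k).\tag{1}
$$

Let $\|\mu\|$ be the total variation norm of a signed measure, and let $\tau(Z,Z')=\|\mathcal L(Z)-\mathcal L(Z')\|$, where $\mathcal L$ denotes the law. If $\mu(\mathbb X)=0$, let $\|\mu\|_{\mathcal W}\le\sqrt d\,\|\mu\|$ be the supremum of $\mu(f)$ over 1-Lipschitz $f$. To bound $\mathcal W_{\mathcal W}$ from above we fix a 1-Lipschitz $h$. By McShane's theorem it extends to a function on signed measures of mass one that is 1-Lipschitz for $\|\cdot\|_{\mathcal W}$.

Any $n$ points of $\mathbb X$ can be ordered along a path of length at most $C_dn^{1-1/d}$ (Few, 1955). The sum of their nearest-neighbor distances is at most twice this length. By exchangeability, for every $P_0$,
$$
\mathbb E\min_{i\le m}|X_i-X_{m+1}|\le 2C_d\,m^{-1/d}.\tag{2}
$$

For a summable sequence $z=(z_k)_{k\ge1}$, or a finite one padded with zeros, put
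$$
Az=\sum_kz_k(\delta_{X_{k+1}}-\delta_{X_k}),\qquad P[z]=\delta_{X_1}+Az.
$$
Thus $\tilde P=P[R]$ and $\tilde P_N^{\rm SB}=P[R_1,\dots,R_{N-1}]$. Other notation is local to each proof.

**Lemma A.1.** *Let $Z$ be the decreasing rearrangement of $k$ i.i.d. variables whose density $\varphi$ has variation at most $\Lambda$ on $\mathbb R$. Then $\tau(Z,Z+u)\le k\Lambda\|u\|_1$ for all $u\in\mathbb R^k$.*

*Proof.* Let $\pi_k$ be the density of $Z$. As a function of $z_i$ it equals $k\pi_{k-1}(z_{-i})\varphi(z_i)1_I(z_i)$, where the interval $I$ depends on the other coordinates $z_{-i}$. The variation of $\varphi1_I$ is at most $\Lambda$, so a shift by $u_i$ changes it by at most $\Lambda|u_i|$ in $L^1$. Integrate over $z_{-i}$ and sum over $i$. ∎

**Lemma A.2.** *Let $m\ge2$. Let $z,z'$ be nonincreasing summable random sequences with $z_k=z'_k=R_k$ for $k\le2m$, whose remaining terms are functions of $(R_k)_{k\ge2m}$. Put $\Delta=\sum_k|z_k-z'_k|$ and $B=\{R_m>1/e\}\cup\{R_{2m}>m^{-3}R_m\}$. For every $P_0$, with a constant depending only on $d$,*
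$$
\mathcal W_{\mathcal W}(P[z],P[z'])\lesssim m^{-1/d}\,\mathbb E\Delta+\mathbb E[\Delta1_B].
$$

*Proof. Step 1: moving the difference to the first atoms.* Let $\iota(x)\le m$ be the smallest index of a point among $X_1,\dots,X_m$ nearest to $x$. Let $e(x)=(1\{i<\iota(x)\})_{i<m}$, so that $Ae(x)=\delta_{X_{\iota(x)}}-\delta_{X_1}$, and define
$$
u=\sum_{k>2m}(z'_k-z_k)\,(e(X_{k+1})-e(X_k))\in\mathbb R^{m-1}.
$$
Then $Au$ is the image of $P[z']-P[z]$ under $x\mapsto X_{\iota(x)}$. In particular $\|Au\|\le2\min(\Delta,R_{2m})$. Also $\|u\|_1\le m\Delta$. By (2), replacing $P[z']$ with $P[z]+Au$ changes $\mathbb Eh$ by $O(m^{-1/d}\mathbb E\Delta)$. It remains to bound $\mathbb E[h(P[z]+Au)-h(P[z])]$, to which $B$ contributes $O(\mathbb E[\Delta1_B])$.

*Step 2: linearization.* Condition on $\mathcal G=\sigma(X_1,\dots,X_{2m},R_m,\dots,R_{2m})$ and work on $B^c$. The vector $Z=(R_1,\dots,R_{m-1})$ is an ordered sample from the density proportional to $1/x$ on $(R_m,1)$. Lemma A.1 applies to it with $\Lambda=2/R_m$.

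Write $P[z]=S(Z)+\theta$ with $S(Z)=P[Z,R_m,\dots,R_{2m-1}]$. Then $\|\theta\|\le2R_{2m}$, the pair $(u,\theta)$ is conditionally independent of $Z$, and $\mathbb E[u\mid\mathcal G]=0$. For $\mu$ of mass zero let $H(\mu)=\mathbb E_Zh(S(Z)+\mu)$. Since $S(Z+v)=S(Z)+Av$,
$$
|H(\mu+Av)-H(\mu)-H(Av)+H(0)|\le\|\mu\|_{\mathcal W}\,\tau(Z,Z+v)\le\|\mu\|_{\mathcal W}\,m\Lambda\|v\|_1.
$$
Take $v=u/n$ and $\mu=\theta+jAu/n$, and sum over $0\le j<n$. This gives
$$
H(\theta+Au)-H(\theta)=n\{H(Au/n)-H(0)\}+O(m^2\Delta R_{2m}/R_m).
$$
By Rademacher's theorem and dominated convergence, the first term on the right tends to $u\cdot\mathbb E_Z\nabla(h\circ S)(Z)$ as $n\to\infty$. This limit has conditional mean zero. The second term is $O(\Delta/m)$ on $B^c$. ∎

Chebyshev's inequality shows that $\mathbb P(B)$ and $\mathbb P^*(B)$ are $O(1/m)$.

### Proof of Proposition 3.1

Give each index $k$ an independent uniform label in $\{1,\dots,N\}$, and let $k^*$ be the first index with the same label as $k$. The total weights of the labels are Dirichlet$(\alpha/N,\dots,\alpha/N)$, so $\sum_kJ_k\delta_{X_{k^*}}$ has the law of $\tilde P_N^{\rm DM}$. The upper bound follows from $\mathbb P(k^*\ne k)\le(k-1)/N$ and $\sum_k(k-1)\mathbb EJ_k=\sum_{k\ge1}r^k=\alpha$.

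For the lower bound let $f$ be the first coordinate and $g(x)=x^2/2$ on $[0,1]$. The integrals of $f$ under $\tilde P$, $\tilde P_N^{\rm DM}$ and $\tilde P_N^{\rm HE}$ have the same mean. The first has variance ${\rm Var}_{P_0}(f)/\beta$, and both others have this variance multiplied by $1+\alpha/N$. Hence $d_{\rm Lip}\gtrsim1/N$ for both approximations. ∎

### Proof of Theorem 3.2

*The rate in $\mathcal W_{\mathcal W}$.* Apply Lemma A.2 with $m=\lfloor(N-1)/2\rfloor$, $z=R$ and $z'_k=R_k1\{k<N\}$. By (1), $\mathbb E\Delta=\beta r^N$ and $\mathbb E[\Delta1_B]=\beta r^N\mathbb P^*(B)$. This gives the upper bound. The lower bound is proved for all schemes under Theorem 4.1.

For the HIPM, write $Y_k=f(X_k)$ and $M_n=\tilde P_n^{\rm SB}(f)$. Then
$$
\mathbb Eg(\tilde P(f))-\mathbb Eg(M_N)=\sum_{n\ge N}D_n,\qquad D_n=\mathbb Eg(M_{n+1})-\mathbb Eg(M_n).
$$

*The lower bound in $d_{\rm Lip}$.* Let $x_0$ be the center of the cube and $f(x)=(y-|x-x_0|)_+$ with $y=cN^{-1/d}$. For small $c$ we have $P_0(f>0)\le1/(2N)$ and $P_0(f\ge y/2)\gtrsim1/N$. Let $t=e^{-(N-1)/\beta}$ and $g(x)=\min(x,ty/8)$.

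Let $M'_n$ be $M_n$ with $Y_n$ replaced by $Y_{n+1}$. Then $M_{n+1}=V_nM_n+(1-V_n)M'_n$ and
$$
D_n=\mathbb E[g(M_{n+1})-V_ng(M_n)-(1-V_n)g(M'_n)].
$$
The integrand is nonnegative by concavity. For $n=N$ it is at least $ty/16$ on the event
$$
Y_1=\dots=Y_{N-1}=Y_{N+1}=0,\quad Y_N\ge y/2,\quad\tfrac14\le V_N\le\tfrac12,\quad R_{N-1}\ge t.
$$
By (1) and Stirling's formula,
$$
t\,\mathbb P(R_{N-1}\ge t)\ge e^{-1}r^{N-1}\,\mathbb P^*(t\le R_{N-1}\le et)\gtrsim N^{-1/2}r^N.
$$
Thus $D_N\gtrsim N^{-3/2-1/d}r^N$.

*The upper bound in $d_{\rm Lip}$.* We prove $|D_n|\lesssim n^{-3/2-1/d}r^n$ uniformly in $f,g$. We may assume that $g$ is $C^1$ and that $0$ is a median of $Y=f(X_1)$, so that $|f|\le\sqrt d$.

*Step 1: reduction to a Markov chain.* Let $Y'$ be a copy of $Y$ and let $U\sim{\rm Beta}(\beta,1)$, all independent. Let $\mathsf T$ be the Markov kernel $x\mapsto Y+U(x-Y)$, which is the chain of Feigin and Tweedie (1989) with concentration $\beta$. By (1), the function $\gamma(x)=\mathbb Eg(\sum_{k<n}J_kY_k+R_{n-1}x)$ satisfies $\gamma'=r^{n-1}\mathsf T^{n-1}g'$. Since $\mathbb P(1-V_n>u)=1-u^\alpha$,
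$$
D_n=\mathbb E\int_0^1(1-u^\alpha)(Y'-Y)\,\gamma'(Y+u(Y'-Y))\,du=\frac1\beta\,\mathbb E[(Y-Y')\,\gamma'(Y+U(Y'-Y))].
$$
The second equality uses $\mathbb E\gamma(Y')=\mathbb E\gamma(Y)$. Exchanging $Y$ and $Y'$ in the term with the factor $Y'$ gives
$$
|D_n|\le r^{n-1}\,\mathbb E\big[|Y|\,\|\mu_Y\mathsf T^{n-1}\|\big],\qquad\mu_y=\mathcal L((1-U)y+UY')-\mathcal L(Uy+(1-U)Y').\tag{3}
$$

The density of $U$ has bounded variation and compact support, so
$$
\tau\big(a+U(b-a),\,a'+U(b'-a')\big)\lesssim\frac{|a-a'|+|b-b'|}{|b-a|}.\tag{4}
$$
Put $k=\lfloor n/4\rfloor$, $\eta=(\mathbb EU)^{k/2}$ and $q=\mathbb P(|Y|>\eta)$. Note that $\eta$ is exponentially small in $n$. If $\max|f|=\eta+w$ with $w>0$, then $|f|>\eta$ on an open ball of $\mathbb X$ of radius $w$, so $w\lesssim q^{1/d}$. Hence
$$
\mathbb E|Y|\lesssim\eta+q^{1+1/d}.\tag{5}
$$

*Step 2: the first steps of the chain.* Let $|y|\ge\eta^{1/2}$. Let $\mathsf T_0$ be the kernel $x\mapsto Ux$ and let $\mu_y^0=\mathcal L((1-U)y)-\mathcal L(Uy)$. By (4),
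$$
\|\mu_y-\mu_y^0\|\lesssim q+\eta^{1/2},\qquad\|\delta_x(\mathsf T-\mathsf T_0)\|\lesssim q+(\eta/|x|)^{1/2}.
$$
A sum of $i\ge1$ independent copies of $\log U$ has a unimodal density bounded by $O(i^{-1/2})$, and $\mathbb E|\log U-\log(1-U)|<\infty$. Therefore $\|\mu_y^0\mathsf T_0^i\|\lesssim(1+i)^{-1/2}$. Since $\mathbb EU^{-1/2}\le2$, we also have $\int|x|^{-1/2}\,d|\mu_y^0\mathsf T_0^i|\lesssim2^i|y|^{-1/2}$.

Take $j=\lfloor cn\rfloor$, with $0<c\le1/4$ so small that $2^j\le\eta^{-1/8}$. The identity $\mathsf T^j=\mathsf T_0^j+\sum_{i<j}\mathsf T_0^i(\mathsf T-\mathsf T_0)\mathsf T^{j-1-i}$ yields
$$
\|\mu_y\mathsf T^j\|\lesssim j^{-1/2}+qj^{1/2}+2^j\eta^{1/4}\lesssim n^{-1/2}(1+qn).\tag{6}
$$

*Step 3: the remaining steps.* Run two copies of the chain from $x,x'\in[-\sqrt d,\sqrt d]$ with the same $Y$ and $U$ at each step. Their distance never increases, and its mean after $k$ steps is $O(\eta^2)$.

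Since $0$ is a median, $\mathbb P(|Y-v|\ge\eta/2)\ge q/2$ for every $v$. During the next $k$ steps, wait until $Y$ is at distance at least $\eta/2$ from the first copy, and then use a maximal coupling given $Y$. By (4),
$$
\|(\delta_x-\delta_{x'})\mathsf T^{2k}\|\lesssim e^{-qk/2}+\eta.
$$
Thus $\mathsf T^{2k}$ multiplies the norm of a measure of mass zero on this interval by $O(e^{-qk/2}+\eta)$. As $j+2k\le n-1$, the bounds (3), (5) and (6) give
$$
r^{-n}|D_n|\lesssim\eta^{1/2}+(\eta+q^{1+1/d})\,n^{-1/2}(1+qn)(e^{-qk/2}+\eta)\lesssim n^{-3/2-1/d},
$$
uniformly in $q\in[0,1]$. Summing over $n\ge N$ concludes the proof. ∎

### Proof of Theorem 3.3: the lower bounds

The bound in $d_{\rm Lip}$ was obtained with Proposition 3.1. For $\mathcal W_{\mathcal W}$, choose $n\asymp\log N$ disjoint balls $B(x_j,\varrho)\subset\mathbb X$ with $\varrho\asymp(\log N)^{-1/d}$. For any measurable signs $\epsilon_j(t)$, the function $\sum_j\int_0^\varrho\epsilon_j(t)1_{B(x_j,t)}\,dt$ is 1-Lipschitz. Hence, if the weights of $P'$ are multiples of $1/N$,
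$$
\mathcal W(P,P')\ge\sum_j\int_{\varrho/2}^{\varrho}{\rm dist}\big(P(B(x_j,t)),N^{-1}\mathbb Z\big)\,dt.
$$
For these $t$, the mass $\tilde P(B(x_j,t))$ is Beta$(a,\alpha-a)$ with $a\asymp1/\log N$. Its density on $[1/N,1/2]$ is $\gtrsim1/(x\log N)$, so its expected distance to $N^{-1}\mathbb Z$ is $\gtrsim1/N$. Every coupling therefore costs $\gtrsim n\varrho/N$. ∎

### Proof of Theorem 3.3: the upper bounds

Here $P_0$ is arbitrary.

*Step 1: the Feller coupling.* Let $I_1,\dots,I_N$ be independent Bernoulli variables with means $\alpha/(\alpha+i-1)$. The spacings between the ones in $I_1\cdots I_N1$ have, as a multiset, the law of the cluster sizes of the Pólya urn (Arratia et al., 1992). In the spirit of Arratia et al. (2006), we read the $I_i$ from the points $R_k$.

Let $t_0=0$, $t_N=1$ and $\log(t_{i+1}/t_i)=\alpha^{-1}\log(1+\alpha/i)$ for $1\le i<N$. The indicators that $[t_{i-1},t_i)$ contains some $R_k$ have the required law. Put $\phi(x)=i/N$ on $[t_i,t_{i+1})$. Then $P[\phi(R)]$ has the law of $\tilde P_N^{\rm HE}$.

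With $b=(\alpha-1)/2$ we have $\alpha^{-1}\log(1+\alpha/i)=\log\frac{i+1+b}{i+b}+O(i^{-3})$. Hence $t_i=\frac{i+b}{N+b}e^{O(i^{-2})}$ for $i\ge1$. Define $\psi$ on $[t_1,1]$ by $\psi(t_i)=(i-\frac12)/N$ and by affine interpolation in $\log x$. Then $\phi$ is the rounding of $\psi$ to $N^{-1}\mathbb Z$, and
$$
\psi(x)-x=\frac{bx-b-1/2}{N}+O\Big(\frac1{N^2x}\Big).\tag{7}
$$
It follows that $|\phi(x)-x|\lesssim\min(x,1/N)$ on $(0,1)$.

*Step 2: rounding the small points.* Let $L=\lceil\log^4N\rceil$ and $K=\#\{k\ge1:R_k\ge t_L\}$. Put $R^\circ_k=R_k$ for $k\le K$ and $R_k^\circ=\phi(R_k)$ for $k>K$. This sequence is nonincreasing, because $Nt_L=L+b+o(1)\ge L-1$. By Campbell's formulas, $\Delta=\sum_k|R_k-R^\circ_k|$ satisfies $(\mathbb E\Delta^2)^{1/2}\lesssim\log L/N$.

Let $m=\lfloor\frac\alpha8\log N\rfloor$, so that $\mathbb P(R_{2m}<t_L)\lesssim1/m$. Apply Lemma A.2 with $z=R$, taking $z'=R^\circ$ if $R_{2m}\ge t_L$ and $z'=R$ otherwise. Using the Cauchy–Schwarz inequality on the exceptional events,
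$$
\mathcal W_{\mathcal W}(P[R],P[R^\circ])\lesssim(m^{-1/d}+m^{-1/2})\frac{\log L}{N}\lesssim\frac1N.
$$

*Step 3: making the other rounding errors uniform.* Replace $R_k$ by $Z_k=\psi(R_k)$ for $k\le K$. The affine term in (7) changes the weights by $O(1/N)$ in total, because $R$ is monotone. The remainder changes them by $O(N^{-2}\int_{t_1}^1x^{-2}dx)=O(1/N)$ in expectation.

Now condition on the atoms, on $K$ and on the points below $t_L$. For $z\in\mathbb R^K$ put $F(z)=h(P[z,R^\circ_{K+1},R^\circ_{K+2},\dots])$. We must compare $\mathbb EF(Z)$ with $\mathbb EF(\xi)$, where $\xi$ is the rounding of $Z$.

The vector $Z$ is an ordered sample from a density that is constant on each rounding cell, nonincreasing on its support, and at most $N/L$. The coordinates of $\xi$ are distinct except with probability at most $K^2/L$. When they are distinct, $Z-\xi$ is uniform on $[-\frac1{2N},\frac1{2N}]^K$ given $\xi$. At a cost $O(K^3/(LN))$ we may thus replace $Z$ by $\xi+U$, with $U$ uniform on this cube and independent of $\xi$.

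*Step 4: rounding along a short path.* Order $X_1,\dots,X_{K+1}$ by a permutation $\sigma$ along a path of length $\lesssim(K+1)^{1-1/d}$. Let $e_k$ be the coordinate vectors of $\mathbb R^{K+1}$. The families $(e_{k+1}-e_k)$ and $(e_{\sigma(k+1)}-e_{\sigma(k)})$ are two bases of the lattice of integer vectors with zero sum. Both transition matrices have entries in $\{0,\pm1\}$.

Express $\sum_kU_k(e_{k+1}-e_k)$ in the second basis, reduce each coordinate modulo $1/N$ to $[-\frac1{2N},\frac1{2N}]$, and return to the first basis. The resulting coordinate vector $U'$ is almost surely an odd function of $U$, and
$$
\|AU'\|_{\mathcal W}\lesssim\frac{(K+1)^{1-1/d}}N,\qquad\kappa:=U-U'\in N^{-1}\mathbb Z^K,\qquad\|\kappa\|_1\le\frac{K^2}N.
$$
Let $\Gamma(x)=F(x+U')-F(x-U)$, so that $|\Gamma|\lesssim K/N$. By the symmetry $U\mapsto-U$,
$$
2\,\mathbb E[F(\xi+U)-F(\xi+U')]=\mathbb E[\Gamma(\xi+\kappa)-\Gamma(\xi)].
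$$
Rounding commutes with lattice shifts. For fixed $U$, Lemma A.1 therefore gives $\tau(\xi,\xi+\kappa)\le\tau(Z,Z+\kappa)\le2K^3/L$, and the last display is $O(K^4/(LN))$. Finally, $|F(\xi+U')-F(\xi)|\le\|AU'\|_{\mathcal W}$. Since $K$ is Poisson with mean $O(\log N)$, adding the errors proves the bound in $\mathcal W_{\mathcal W}$.

*Step 5: the HIPM.* A 1-Lipschitz $f$ takes values in an interval of length $\sqrt d$. The images of $\tilde P$ and $\tilde P_N^{\rm HE}$ under $f$ are a Dirichlet process on that interval and its hierarchical empirical measure. The case $d=1$, rescaled, bounds their distance in $\mathcal W_{\mathcal W}$ by $O(1/N)$ uniformly in $f$. Taking the mean is a 1-Lipschitz map for $\mathcal W$, so $d_{\rm Lip}\lesssim1/N$. ∎

### Proof of Theorem 4.1

The upper bound was proved with Theorem 3.2. If $P'$ has at most $N$ atoms, two of $X_1,\dots,X_{N+1}$ share a nearest atom of $P'$. Hence the $\mathcal W$ distance from the realization of $\tilde P$ to $P'$ is at least
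$$
D=\min_{i<j\le N+1}\min(J_i,J_j)\,|X_i-X_j|.
$$
A union bound gives $\mathbb P(D<t\mid J)\lesssim Nt^d\sum_{j\le N+1}J_j^{-d}$. Choosing $t$ so that this probability is at most $1/2$, we find
$$
\mathbb E[D\mid J]\gtrsim\Big(N\sum_{j\le N+1}J_j^{-d}\Big)^{-1/d}\ge\frac{R_{N+1}}{N^{1/d}\,\Sigma^2},\qquad\Sigma=\sum_{j\le N+1}\Big(\frac{R_{N+1}}{J_j}\Big)^{1/2}.
$$
Since $R_{N+1}/J_j\le V_j^{-1}\prod_{j<i\le N+1}(1-V_i)$, the mean $\mathbb E^*\Sigma$ is bounded by a convergent geometric series. By (1) and Jensen's inequality,
$$
\mathbb ED\gtrsim N^{-1/d}r^{N+1}(\mathbb E^*\Sigma)^{-2}\gtrsim N^{-1/d}r^N.\qquad∎
$$

### Proof of Theorem 4.2: the lower bounds

Let $(S_k)$ be a random walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$, independent of everything else. Then $S_k+k$ is Binomial$(2k,\frac12)$, and
$$
p^k=\mathbb Ee^{i\theta S_k}\qquad\text{for }p=\cos^2(\theta/2).\tag{8}
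$$

*Step 1: a generating function controlled by the HIPM.* Divide $\mathbb X$ into $N^{3d}$ cubes of side $N^{-3}$, and let $f_j$ be the distance to the complement of the $j$-th open cube. Any sum of distinct $f_j$ is 1-Lipschitz.

Fix $\lambda>0$. Given $\tilde P$, let $K$ be a sum of independent Bernoulli variables with means $1-e^{-\lambda\tilde P(f_j)}$. Define $K'$ in the same way from an approximation $\tilde P'$ with at most $N$ atoms, so that $K'\le N$. If the sum $f$ includes each $f_j$ independently with probability $1-p$, then $\mathbb Ee^{-\lambda\tilde P(f)}=\mathbb Ep^K$, and likewise for $\tilde P'$. Writing $\varepsilon=d_{\rm Lip}(\tilde P,\tilde P')$, we obtain
$$
|\mathbb Ep^K-\mathbb Ep^{K'}|\le\lambda\varepsilon\qquad\text{for all }p\in[0,1].\tag{9}
$$

Let $k\le CN$ for a fixed $C$, and take $\lambda=N^8/t$ with $t\in(0,1)$. With probability $1-o(1)$, the points $X_1,\dots,X_k$ lie in distinct cubes, at distance at least $N^{-5}$ from their boundaries. Suppose that in addition the independent event $\mathcal E=\{R_k\ge t,\ \min_{i\le k}V_i\ge N^{-2}\}$ occurs. Then $\lambda\tilde P(f_j)\ge N$ for those $k$ cubes. Thus, uniformly in $k$ and $t$,
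$$
\mathbb P(K\ge k)\ge(1-o(1))\,\mathbb P(\mathcal E).\tag{10}
$$

*Step 2: the bound $e^{-1/\alpha}$.* Take $k=\lceil(1+c)N\rceil$ with $c>0$, and $t=e^{-k/\alpha-N^{2/3}}$. Then $\mathbb P(\mathcal E)\to1$. At $p=e^{-1/N}$, (9) and (10) give $\lambda\varepsilon\ge e^{-1}-e^{-1-c}-o(1)$. Hence $\underline\rho\ge e^{-(1+c)/\alpha}$, and we let $c\to0$.

*Step 3: the second bound.* Take instead $t=e^{-k/\beta-N^{2/3}}$. Under $\mathbb P^*$, the event $\mathcal E\cap\{|s_k-k/\beta|\le N^{2/3}\}$ has probability $1-o(1)$. By (1) and (10), $\mathbb P(K\ge k)/\lambda\ge r^ke^{-o(N)}$ uniformly in $k\le CN$.

Since $|S_{K'}|\le N$, taking Fourier coefficients in (8) and (9) gives $\mathbb P(S_K=l)\le\lambda\varepsilon$ for every $l>N$. Using $K\le N^{3d}$ and the symmetry of the increments,
$$
N^{3d}\lambda\varepsilon\ge\mathbb P(S_K>N)\ge\tfrac12\,\mathbb P(K\ge k)\,\mathbb P(S_k=N+1).
$$
Therefore $\varepsilon\ge e^{-o(N)}\sum_{k\le CN}r^k\,\mathbb P(S_k=N+1)$. By (8), the sum over all $k$ is the $(N+1)$-th Fourier coefficient of $(1-r\cos^2(\theta/2))^{-1}$, namely
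$$
\sqrt\beta\,\Big(\frac{\sqrt\beta-1}{\sqrt\beta+1}\Big)^{N+1}.
$$
For large $C$ the terms with $k>CN$ contribute less than half of it, which proves the bound. Its base is asymptotic to $\alpha/4$ as $\alpha\to0$. ∎

### Proof of Theorem 4.2: the upper bounds

Here $P_0$ is arbitrary. Let $E_k$ be independent standard exponential variables. Then $G=\sum_{k\ge1}R_kE_k\delta_{X_k}$ is a gamma random measure with shape $\alpha P_0$ (Bondesson, 1982). Its mass $|G|$ has mean $\alpha$ and is independent of $\bar G=G/|G|\sim{\rm DP}(\alpha,P_0)$.

Let $K_s=\#\{k\ge1:s_k\le s\}$, and let $0<T_0<T$ be fixed multiples of $N$. For a polynomial $Q$, write $\|Q\|_\infty=\max_{[0,1]}|Q|$.

*Step 1: changes of measure that the HIPM barely detects.* Let $a_s(k)$ be measurable, bounded by 2 in absolute value, and zero for $k\ge N$. Define
$$
\zeta=\int_{T_0}^Ta_s(K_{s-})\,(dK_s-\alpha\,ds),\qquad Q_s(p)=\mathbb E[a_s(K_s)p^{K_s}].
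$$
We claim that, uniformly over measurable $f:\mathbb X\to[0,\sqrt d]$ and 1-Lipschitz $g$ with $|g(0)|\le1$,
$$
\big|\mathbb E[\zeta\,|G|\,g(\bar G(f))]\big|\le e^{o(N)}\Big(\sup_{T_0\le s\le T}e^{-s}\|Q_s\|_\infty+e^{-N^2}\Big).\tag{11}
$$

Let $u:\mathbb X\to\mathbb C$ be bounded with ${\rm Re}\,u\ge0$. Given the Poisson points, the mean of $e^{-G(u)}$ is $\prod_kp(s_k)$, where $p(s)=P_0((1+ue^{-s})^{-1})$. Apply the Mecke formula (Last and Penrose, 2017, Theorem 4.1), and recall that given $K_s$ the points in $[0,s]$ are uniform. We get
$$
\mathbb E[\zeta e^{-G(u)}]=\alpha\int_{T_0}^T(p(s)-1)\,Q_s(\bar p_s)\,e^{-\alpha P_0(\log(1+ue^{-s}))}\,ds,\qquad\bar p_s=\frac1s\,P_0\Big(\log\frac{e^s+u}{1+u}\Big).
$$
The exponential has modulus at most one, and $|p(s)-1|\le\min(1,e^{-s}\sup|u|)$. Moreover ${\rm Re}\,\bar p_s\in[0,1]$ and $|{\rm Im}\,\bar p_s|\le\pi/(2s)=O(1/N)$. By Bernstein's bound on ellipses and Markov's inequality for polynomials, $|Q_s(\bar p_s)|$ and $|Q_s'(\bar p_s)|$ are at most $e^{O(\sqrt N)}\|Q_s\|_\infty$.

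Replace $u$ by $u+v$ and differentiate at $v=0^+$. The derivatives of $p(s)$ and of the exponential are $O(P_0(|e^s+u|^{-1}))$, and that of $\bar p_s$ is $O(P_0(|1+u|^{-1}))$. Take $u=i\xi(f-t)$ with $\xi>0$ and $t\in[0,\sqrt d]$. For $c\ge1$ and real $y$,
$$
\int_0^{\sqrt d}\frac{dt}{|c+i\xi(y-t)|}\lesssim\frac{\log(2+\xi)}{c+\xi}.
$$
Since $\min(1,\xi e^{-s})/(1+\xi)\le2/(e^s+\xi)$, it follows that
$$
\int_0^{\sqrt d}\big|\mathbb E[\zeta|G|e^{-i\xi G(f-t)}]\big|\,dt\le e^{o(N)}\int_{T_0}^T\|Q_s\|_\infty\frac{\log(2+\xi)}{e^s+\xi}\,ds.\tag{12}
$$

We now invert, as is customary for random means (Regazzini et al., 2003):
$$
g(\bar G(f))=\frac{g(0)+g(\sqrt d)}2+\frac12\int_0^{\sqrt d}g'(t)\,{\rm sign}\,G(f-t)\,dt,\qquad{\rm sign}\,y=\frac2\pi\int_0^\infty\frac{\sin(\xi y)}\xi\,d\xi.
$$
The last integral converges boundedly, so it can be exchanged with the expectation. The constant term contributes a bounded multiple of $\mathbb E[\zeta|G|]=\alpha\int_{T_0}^Te^{-s}Q_s(1)\,ds$. The frequencies $\xi\le e^{-N^2}$ contribute $O(Ne^{-N^2})$, since $|\zeta|\lesssim N$ and $|\sin x|\le|x|$. For the other frequencies use (12) and
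$$
\int_{e^{-N^2}}^\infty\frac{\log(2+\xi)}{e^s+\xi}\,\frac{d\xi}\xi\lesssim N^2e^{-s}.
$$
This proves (11).

*Step 2: the choice of $\zeta$.* Dynkin's formula for the martingale $\mathbb P(K_T\ge N\mid K_s)$ shows that the integrand $a_s^0(k)=\mathbb P(K_T-K_s=N-1-k)$ produces
$$
\zeta^0=1\{K_T\ge N\}-\mathbb P(K_T\ge N\mid K_{T_0}).
$$
We perturb $a^0$ so as to make $Q_s$ small. Fix integers $0\le\ell<m\le k_0<N$, and let $\mathcal T_j$ be the Chebyshev polynomials. Following Newman and Rivlin (1976), in the probabilistic form of Sachdeva and Vishnoi (2014), put
$$
C(p)=\mathbb E\big[\mathcal T_{|S_m|}(2p-1);\ |S_m|\le\ell\big],\qquad\kappa=\mathbb P(|S_m|>\ell).
$$
By (8), $\|p^m-C(p)\|_\infty\le\kappa$. The polynomial $C$ has degree at most $\ell$. The absolute values of its coefficients sum to at most $\mathcal T_\ell(3)\le6^\ell$, because the coefficients of $\mathcal T_j(2p-1)$ alternate in sign. Define $a_s$ through the coefficients of
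$$
Q_s(p)=(p^m-C(p))\sum_{k_0\le k<N}a_s^0(k)\,\mathbb P(K_s=k)\,p^{k-m}.
$$
Then
$$
\sup_se^{-s}\|Q_s\|_\infty\le\kappa\Gamma,\qquad\Gamma=\sup_{T_0\le s\le T}e^{-s}\,\mathbb P(K_T=N-1,\ K_s\ge k_0).
$$
Since $\mathbb P(K_s=k)/\mathbb P(K_s=k-i)=(\alpha s)^i(k-i)!/k!$, comparing coefficients gives $|a_s(k)-a_s^0(k)|\le\delta$ for all $k$, where
$$
\delta=\mathbb P(K_T-K_{T_0}\ge N-k_0)+6^\ell\max_{m-\ell\le i\le m}\frac{(\alpha T)^i(k_0-i)!}{k_0!}.
$$
The first term accounts for the discarded indices $k<k_0$ and the second for $C$. Our choices below make $\delta$ and $\kappa\Gamma$ exponentially small. In particular $|a_s|\le2$ for large $N$.

*Step 3: the approximation.* With $\delta'=(N+\alpha T)\delta$ we have $|\zeta-\zeta^0|\le\delta'$, since at most $N$ jumps contribute. Also $\mathbb P(K_T\ge N\mid K_{T_0})\le1\{K_{T_0}\ge k_0\}+\delta$. Hence $\omega=1+\delta'-\zeta$ satisfies
$$
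0\le\omega\le1\{s_N>T\}+1\{s_{k_0}\le T_0\}+3\delta'.\tag{13}
$$
Let $\mathbb P'$ be the probability with density proportional to $\omega|G|$ with respect to $\mathbb P$. Our approximation is the law under $\mathbb P'$ of $G_N/|G_N|$, where $G_N=\sum_{k\le N}R_kE_k\delta_{X_k}$.

By the independence of $|G|$ and $\bar G$ under $\mathbb P$,
$$
\mathbb E[\omega|G|g(\bar G(f))]=(1+\delta')\,\alpha\,\mathbb Eg(\tilde P(f))-\mathbb E[\zeta|G|g(\bar G(f))].
$$
Taking $g=1$ gives the normalizing constant, which tends to $\alpha$. In the definition of $d_{\rm Lip}$ we may assume $0\le f\le\sqrt d$ and $g(0)=0$. So the HIPM between $\tilde P$ and the law of $\bar G$ under $\mathbb P'$ is at most a constant times the right side of (11).

The $\mathcal W$ distance between the realizations of $\bar G$ and $G_N/|G_N|$ is at most $\sqrt d\,(|G|-|G_N|)/|G|$. Its mean under $\mathbb P'$ is $O(\mathbb E[\omega\sum_{k>N}R_k])$, which we bound by (13) and (1). Altogether,
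$$
e_N(d_{\rm Lip})\le e^{o(N)}\Big\{\kappa\Gamma+r^N\big(\mathbb P^*(s_N>T)+\mathbb P^*(s_{k_0}\le T_0)+\delta\big)+e^{-N^2}\Big\}.\tag{14}
$$

*Step 4: a strict gain for every $\alpha$.* Fix $\gamma\in(0,1)$ with $6^\gamma r^{(1-\gamma)/2}<1$. Let $m=\lfloor(1-r)N/4\rfloor$ and $\ell=\lfloor\gamma m\rfloor$. For a small $\epsilon>0$ take
$$
k_0=\lceil(1-\epsilon)N\rceil,\qquad T_0=\Big(1-\epsilon-\frac\epsilon{4\alpha}\Big)\frac N\beta,\qquad T=\Big(1+\frac\epsilon{4\alpha}\Big)\frac N\beta.
$$
Both $\mathbb P^*$ probabilities in (14) are exponentially small by Chernoff's bound. So is the first term of $\delta$, because $\alpha(T-T_0)=\frac{\alpha+1/2}{\alpha+1}\epsilon N$.

Since $4r/(3+r)<\sqrt r$, we have $\alpha T\le\sqrt r\,(k_0-m)$ for small $\epsilon$. The second term of $\delta$ is then at most $6^\ell r^{(m-\ell)/2}$, which is exponentially small.

Finally, Hoeffding's inequality gives $\kappa\le2e^{-\ell^2/m}$, and
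$$
\Gamma\le e^{-T_0}\,\mathbb P(K_T=N-1)=e^{T-T_0}r^{N-1}\,\mathbb P^*(K_T=N-1)\le e^{T-T_0}r^{N-1}.
$$
Choose $\epsilon$ so small that also $T-T_0\le\gamma^2m/2$. Then (14) gives $e_N(d_{\rm Lip})\le r^Ne^{-cN}$ for large $N$, with $c=c(\alpha)>0$. Thus $\overline\rho<r$.

*Step 5: the constant $1/4$.* Fix $\epsilon\in(0,1/20)$, let $\alpha\le1/20$, and take
$$
T_0=N/20,\qquad T=5N,\qquad k_0=m=\lceil(1-\epsilon)N\rceil,\qquad\ell=\lfloor(1-2\epsilon)N\rfloor.
$$
Chernoff's bound gives $\mathbb P^*(s_N>T)\le(5e^{-4})^N\le4^{-N}$ and $\mathbb P^*(s_{k_0}\le T_0)\le(e\beta T_0/k_0)^{k_0}\le4^{-N}$.

If $5e\alpha<\epsilon$, the inequalities $k_0!/(k_0-i)!\ge i!\ge(i/e)^i$ and the Poisson tail bound show that $\delta\le e^{o(N)}6^N(5e\alpha/\epsilon)^{\epsilon N}$. This is at most $4^{-N}$ for large $N$ once $\alpha\le\alpha_0(\epsilon)$.

For the remaining term,
$$
\kappa=2\cdot4^{-m}\sum_{i<m-\ell}\binom{2m}i\le e^{o(N)}\,4^{-N}(8e/\epsilon)^{\epsilon N},
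$$
$$
\Gamma\le\alpha^{N-1}\sup_s\sum_{k_0\le k<N}\frac{e^{-s}s^k}{k!}\,\frac{T^{N-1-k}}{(N-1-k)!}\le\alpha^{N-1}(5e/\epsilon)^{\epsilon N}.
$$
By (14), $\overline\rho\le\frac\alpha4(40e^2/\epsilon^2)^\epsilon$ for all sufficiently small $\alpha$. Letting $\alpha\to0$ and then $\epsilon\to0$ gives $\limsup_{\alpha\to0}\overline\rho/\alpha\le1/4$, which matches the lower bound. ∎

## References

Arratia R, Barbour AD, Tavaré S (1992) Poisson process approximations for the Ewens sampling formula. Ann Appl Probab 2:519–535

Arratia R, Barbour AD, Tavaré S (2006) A tale of three couplings: Poisson–Dirichlet and GEM approximations for random permutations. Combin Probab Comput 15:31–62

Bondesson L (1982) On simulation from infinitely divisible distributions. Adv Appl Probab 14:855–869

Campbell T, Huggins JH, How JP, Broderick T (2019) Truncated random measures. Bernoulli 25:1256–1288

Catalano M, Lavenant H (2024) Hierarchical integral probability metrics: A distance on random probability measures with low sample complexity. arXiv:2402.00423

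Feigin PD, Tweedie RL (1989) Linear functionals and Markov chains associated with Dirichlet processes. Math Proc Cambridge Philos Soc 105:579–585

Ferguson TS (1973) A Bayesian analysis of some nonparametric problems. Ann Statist 1:209–230

Few L (1955) The shortest path and the shortest road through n points. Mathematika 2:141–144

Gan HL, Ross N (2021) Stein's method for the Poisson–Dirichlet distribution and the Ewens sampling formula, with applications to Wright–Fisher models. Ann Appl Probab 31:625–667

Goldstein L, Reinert G (2013) Stein's method for the Beta distribution and the Pólya–Eggenberger urn. J Appl Probab 50:1187–1205

Ishwaran H, James LF (2001) Gibbs sampling methods for stick-breaking priors. J Amer Statist Assoc 96:161–173

Ishwaran H, Zarepour M (2002) Exact and approximate sum representations for the Dirichlet process. Canad J Statist 30:269–283

Janson S (2020) Rate of convergence for traditional Pólya urns. J Appl Probab 57:1029–1044

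Last G, Penrose M (2017) Lectures on the Poisson Process. Cambridge University Press

Muliere P, Tardella L (1998) Approximating distributions of random functionals of Ferguson–Dirichlet priors. Canad J Statist 26:283–297

Newman DJ, Rivlin TJ (1976) Approximation of monomials by lower degree polynomials. Aequationes Math 14:451–455

Nguyen TD, Huggins J, Masoero L, Mackey L, Broderick T (2023) Independent finite approximations for Bayesian nonparametric inference. Bayesian Anal, arXiv:2009.10780

Nguyen X (2016) Borrowing strength in hierarchical Bayes: Posterior concentration of the Dirichlet base measure. Bernoulli 22:1535–1571

Regazzini E, Lijoi A, Prünster I (2003) Distributional results for means of normalized random measures with independent increments. Ann Statist 31:560–585

Sachdeva S, Vishnoi NK (2014) Faster algorithms via approximation theory. Found Trends Theor Comput Sci 9:125–210

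Sethuraman J (1994) A constructive definition of Dirichlet priors. Statist Sinica 4:639–650
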